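# A Strict Hierarchy of Constant-Parameter Multi-Step Inertial Methods for Equilibrium Problems with a Relative Lipschitz-Type Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how much each additional inertial term can accelerate a constant-parameter first-order method on a class of equilibrium problems in real Hilbert spaces. The bifunctions in this class satisfy a quadratic growth condition and a two-sided Lipschitz-type condition with constant $\sigma\le1/500$. Both conditions are measured in a norm that the method does not know. If $\kappa$ is the condition number, the best method with $p\geq1$ inertial terms and a fixed number of operator evaluations per iteration needs
$$\Theta\big(\max\{\sqrt\kappa,\ \kappa\sigma^{2p}\}\big)$$
iterations per digit of accuracy, with constants depending only on $p$ and that number. The upper bound is global, covers nonlinear and constrained problems, and uses one evaluation and one projection per iteration. Consequently, for every $p$ there is a regime in which $p$ inertial terms attain the optimal order $\sqrt\kappa$, while every constant-parameter method with fewer terms is slower by a power of $\kappa$. For $p=2$, optimality in this regime forces the two inertial coefficients to tend to $2$ and $-1$. Nonnegative coefficients, in any fixed number, give no better order than a single term.

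**2020 Mathematics Subject Classifications:** 65K15, 47J25, 90C33, 90C60

**Key Words and Phrases:** Equilibrium problem, multi-step inertial technique, negative inertia, Lipschitz-type condition, lower complexity bound.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given a bifunction $g$, the equilibrium problem (EP) is to
$$\text{find } s^\dagger\in C \text{ such that } g(s^\dagger,v)\ge0\quad\forall v\in C. \tag{1}$$
Convex minimization, variational inequality problems (VIPs) and Nash equilibrium problems all have this form [2]. Extragradient methods for (1), such as that of [4], are usually analysed under Mastroeni's Lipschitz-type condition [3],
$$g(x,y)+g(y,z)\ge g(x,z)-\ell_1\|x-y\|^2-\ell_2\|y-z\|^2. \tag{2}$$

A common attempt to speed up these methods is to extrapolate from earlier iterates, following Polyak [5]. Ofem, Ali, George and George [1] apply a subgradient extragradient step at a point built from
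$$s_m+\psi(s_m-s_{m-1})+\theta(s_{m-1}-s_{m-2}),\qquad \psi>0,\quad\theta<0. \tag{3}$$
Their motivation is that two inertial terms, the second one negative, should accelerate more than one. This expectation is supported by experiments and by the trajectory analysis of Poon and Liang [6]. It also underlies other multi-step schemes [7, 8], and [9] gives a general convergence theory for such schemes. These convergence theorems do not compare the best rates attainable with different numbers of terms. For smooth strongly convex minimization, one term already gives the optimal order [10].

We therefore ask three questions. Can a second inertial term improve the order of the complexity? Must its coefficient be negative? Does the improvement continue with further terms?

We answer all three affirmatively for constant-parameter first-order methods, on the class of Definition 1. That class has two parameters: a condition number $\kappa$, and a relative Lipschitz-type constant $\sigma$, which vanishes for minimization problems. Let $N$ denote the worst-case number of iterations per constant-factor reduction of the error. For $0<\sigma\le1/500$ we prove the following.

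* An explicit method with $p$ inertial terms has $N=O\big(4^p\sqrt\kappa+\kappa(320\sigma)^{2p}\big)$, globally and with constraints (Theorem 1).
* Every constant-parameter method with $p$ inertial terms has $N\ge c\max\{\sqrt\kappa,\kappa\sigma^{2p}\}$. Here $c$ depends only on $p$ and on the number of evaluations per iteration (Theorem 2). Thus each term gains a factor of order $\sigma^{-2}$ until the order $\sqrt\kappa$ is reached.
* A method has $N\ge c\kappa\sigma^2$ if its inertial coefficients are nonnegative. The same bound holds if it only applies a fixed first-order step to one extrapolated point, as the constant-parameter form of [1, Algorithm 6] does. The further gains need both negative coefficients and past operator values (Theorem 2(iii)).

The closest earlier results are of three kinds. Niethammer and Varga [11] studied stationary multi-step methods for linear systems. Azizian et al. [12] obtained momentum acceleration for games whose Jacobian spectrum lies in a thin ellipse; their rates are local for nonlinear games. Arjevani, Shalev-Shwartz and Shamir [13] introduced lower bounds for stationary multi-step methods through characteristic polynomials, and we use their viewpoint. Finally, the global accelerated methods of Chen, Lan and Ouyang [14] and of Lee, Ryu and Yun [15] require a splitting of the operator into a gradient and a remainder. Their bounds involve the Lipschitz constant of the remainder, which can contribute a term of order $\sigma\kappa$ in our class. Our method needs no splitting. We know of no earlier result separating $p$ from $p+1$ inertial terms by a power of $\kappa$, for every $p$, with a global nonlinear upper bound.

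Some ingredients are borrowed. For $p=1$ our algorithm is a variant of the Auslender–Teboulle form [16] of Nesterov's method. Momentum on several time scales appears in [17]. Geometrically spaced filters with a prescribed phase margin are a classical device of control theory [18, 19]. The lower bound uses the idea of the Newton polygon.

Section 2 defines the problems and the methods. Section 3 proves the two bounds and derives the hierarchy. Section 4 treats VIPs, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$, and
$$D(x,y,z)=g(x,y)+g(y,z)-g(x,z).$$

**Definition 1.** *Let $0<\mu\le L$, $\kappa=L/\mu$ and $\sigma\ge0$. Problem (1), together with an operator $B:C\to H$, belongs to $\mathcal P(\mu,L,\sigma)$ if it has a solution and there is a norm $\|\cdot\|_E$ with $\|v\|_E^2\ge\mu\|v\|^2$ such that, for all $x,y,z\in C$,*
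$$\tfrac12\|y-x\|_E^2\le g(x,y)-\langle Bx,y-x\rangle\le\tfrac L2\|y-x\|^2, \tag{4}$$
$$|D(x,y,z)|\le\sigma\|x-y\|_E\|y-z\|_E. \tag{5}$$

Thus $Bx$ is the gradient of $g(x,\cdot)$ at $x$. Condition (4) holds, for example, when $g(x,x)=0$ and $g(x,\cdot)$ is $L$-smooth and $1$-strongly convex with respect to $\|\cdot\|_E$.

The lower bound on $D$ in (5) is condition (2) in the norm $\|\cdot\|_E$, for all $\ell_1,\ell_2>0$ with $4\ell_1\ell_2=\sigma^2$. If $g$ is monotone, this lower bound implies the upper bound with $2\sigma$ in place of $\sigma$. Indeed, applying it to $(x,z,y)$ and to $(y,x,z)$ gives
$$D(x,y,z)\le\sigma\|x-z\|_E\min\{\|x-y\|_E,\|y-z\|_E\}.$$

A method may use $B$, $P_C$, $\mu$, $L$ and $\sigma$. It is not given $\|\cdot\|_E$.

**Lemma 1.** *Consider a problem in $\mathcal P(\mu,L,\sigma)$ with $\sigma\le1/12$, and let $u,w,y\in C$.*

*(a) The solution $s^\dagger$ is unique, and $g(s^\dagger,y)\ge\frac12\|y-s^\dagger\|_E^2$.*

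*(b) If $b\in[0,1]$ and $v=(1-b)u+by$, then $g(u,v)\le b\,g(u,y)$.*

*(c) $\langle Bw,y-u\rangle\ge g(u,y)+\frac14\|u-w\|_E^2+\frac1{16}\|u-y\|_E^2-L\|y-w\|^2$.*

*Proof.* By (4), $g(x,x)=0$.

(a) Apply the upper bound in (4) at $s^\dagger+t(y-s^\dagger)$ and let $t\downarrow0$. This gives $\langle Bs^\dagger,y-s^\dagger\rangle\ge0$, and the lower bound in (4) then gives the inequality. Two solutions $s,s'$ satisfy $\|s-s'\|_E^2\le D(s,s',s)\le\sigma\|s-s'\|_E^2$, so they coincide.

(b) Put $e=\|y-u\|_E$. By (4),
$$(1-b)g(v,u)+b\,g(v,y)\ge\tfrac12b(1-b)e^2.$$
By (5),
$$g(v,u)\le-g(u,v)+\sigma b^2e^2,\qquad g(v,y)\le g(u,y)-g(u,v)+\sigma b(1-b)e^2.$$
Hence $g(u,v)\le b\,g(u,y)+b(1-b)(2\sigma b-\frac12)e^2\le b\,g(u,y)$.

(c) Put $e=\|u-y\|_E$ and $f=\|u-w\|_E$. Using (4) twice and then (5),
$$\begin{aligned}\langle Bw,y-u\rangle&\ge g(w,y)-g(w,u)+\tfrac12f^2-\tfrac L2\|y-w\|^2\\&\ge g(u,y)+\tfrac12f^2-\sigma ef-\tfrac L2\|y-w\|^2.\end{aligned}$$
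Also $f^2\ge\frac12e^2-\|y-w\|_E^2\ge\frac12e^2-L\|y-w\|^2$ by (4). With $2ef\le e^2+f^2$, this gives
$$\tfrac12f^2-\sigma ef\ge\tfrac14f^2+\big(\tfrac18-\tfrac{3\sigma}4\big)e^2-\tfrac L4\|y-w\|^2.$$
Since $\sigma\le1/12$, (c) follows. ∎

**Definition 2.** *Let $p\ge0$ and $q\ge1$. A constant-parameter $p$-step inertial method of degree $q$, briefly a $(p,q)$-method, is an iteration on $p+1$ vectors with the following property. When $C=H$ and $B$ is linear, one iteration has the form*
$$X_{m+1}=M(B)X_m,\qquad X_m\in H^{p+1}.$$
*Here $M$ is a square matrix of real polynomials of degree at most $q$, and $M(0)$ fixes $(1,\dots,1)^{\mathsf T}$. The matrix $M$ may depend on $\mu,L,\sigma$, but not on $m$ or on the problem.*

*The inertial coefficients $\theta_1,\dots,\theta_p$ of the method are defined by*
$$\det(zI-M(0))=(z-1)\Theta(z),\qquad\Theta(z)=z^p-\theta_1z^{p-1}-\dots-\theta_p.$$

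For example, consider
$$s_{m+1}=s_m+\sum_{i=1}^p\theta_i(s_{m-i+1}-s_{m-i})-\sum_{i=0}^p\eta_iBs_{m-i}. \tag{6}$$
This is a $(p,1)$-method with inertial coefficients $\theta_i$. The family (6) includes the heavy-ball method, Nesterov's method and inertial forward–reflected methods.

We call a method an *extrapolate-then-step method* if, on linear unconstrained problems, it reads
$$s_{m+1}=\varphi(B)\Big[s_m+\sum_{i=1}^p\theta_i(s_{m-i+1}-s_{m-i})\Big] \tag{7}$$
for a polynomial $\varphi$ with $\varphi(0)=1$. Algorithm 6 of [1], with constant inertial factors and step size, no anchoring and $T=I$, has this form with $p=2$ and $\varphi(\lambda)=1-k\delta\lambda(1-\delta\lambda)$.

Definition 2 concerns explicit methods. It does not include resolvents of $B$ or proximal subproblems that are nonlinear in $g(x,\cdot)$.

Let $\rho$ be the supremum, over all problems in $\mathcal P(\mu,L,\sigma)$ and all starting vectors in $C$, of
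$$\limsup_{m\to\infty}\|X_m-(s^\dagger,\dots,s^\dagger)\|^{1/m}.$$
The *complexity* of the method is $N=1/(1-\rho)$, with $N=\infty$ if $\rho\ge1$.

## 3. Main Results

### 3.1. The algorithm and its convergence

**Algorithm 1.** *Multi-Step Inertial Projection Algorithm for Solving EP.*

**Step 0:** Choose $p\ge1$, $\tau\in(0,\frac12]$ and $z_0,u_0^1,\dots,u_0^p\in C$. Put
$$a_0=1,\qquad a_i=\tau^{-i}-2^{-i},\quad b_i=(\tau/2)^{p-i}\quad(1\le i\le p),\qquad a=\sum_{i=0}^pa_i.$$
Set $m=0$.

**Step 1:** Compute
$$w_m=\frac1a\Big(z_m+\sum_{i=1}^pa_iu_m^i\Big).$$

**Step 2:** Compute
$$z_{m+1}=P_C\Big(\frac{4Lz_m+\mu a\,w_m-2a\,Bw_m}{4L+\mu a}\Big).$$

**Step 3:** Compute
$$y_m=\frac1a\Big(z_{m+1}+\sum_{i=1}^pa_iu_m^i\Big),\qquad u_{m+1}^i=(1-b_i)u_m^i+b_iy_m\quad(1\le i\le p).$$
Increase $m$ by one and return to Step 1.

All these points lie in $C$. The algorithm is a $(p,1)$-method with state $(z_m,u_m^1,\dots,u_m^p)$. When $C=H$, the new state is a fixed linear function of the old state and $Bw_m$. The Cayley–Hamilton theorem then shows that $\{w_m\}$ satisfies a recursion of the form (6) for $m\ge p$, even when $B$ is nonlinear.

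**Theorem 1.** *Consider a problem in $\mathcal P(\mu,L,\sigma)$. Let $(320\sigma)^2\le\tau\le\frac12$, and put*
$$\delta=\min\Big\{(\tau/2)^p,\ \frac1{1+4\kappa\tau^p}\Big\}.$$
*For all starting vectors in $C$, the squared distances of $z_m,u_m^1,\dots,u_m^p$ to $s^\dagger$ are $O((1-\delta)^m)$. In particular $N\le2/\delta$. If all starting vectors equal $s_0$, then*
$$\mu\|u_m^1-s^\dagger\|^2\le(1-\delta)^m\big(8g(s^\dagger,s_0)+2L\|s_0-s^\dagger\|^2\big). \tag{8}$$
*If $\sigma\le1/500$, the choice $\tau=\max\{(320\sigma)^2,\frac12\kappa^{-1/(2p)}\}$ is admissible and gives*
$$1/\delta\le4^p\sqrt\kappa+4\kappa(320\sigma)^{2p}. \tag{9}$$

*Proof.* The hypothesis implies $\sigma<1/450$, so Lemma 1 applies. Fix an iteration, omit the index $m$, and mark the next values by a subscript $+$. Put $u^0=u^0_+=s^\dagger$ and $b_0=0$.

There is no objective function available for a Lyapunov argument. In its place we sum $g$ along the chain $s^\dagger,u^1,\dots,u^i$:
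$$S_i=\sum_{j=1}^ig(u^{j-1},u^j),\qquad\gamma_i=(2/\tau)^p2^{-i},\qquad V=\sum_{i=1}^p\gamma_iS_i.$$
We also put
$$e_i=\|y-u^i\|_E,\qquad U=\sum_{i=0}^p\tau^{-i}e_i^2,\qquad G=\sum_{i=0}^pa_ig(u^i,y).$$
For $1\le j\le p$ the weights satisfy
$$\sum_{i\ge j}\gamma_i\le2\gamma_j,\qquad\gamma_jb_j=\tau^{-j},\qquad\gamma_jb_{j-1}\le\tau^{-(j-1)},\qquad a_j\ge\tfrac12\tau^{-j}. \tag{10}$$

**Claim 1:** $V\ge\frac14\sum_{i=1}^p\gamma_i\|u^i-s^\dagger\|_E^2$.

Write $r_i=\|u^i-s^\dagger\|_E$. Telescoping gives
$$S_i=g(s^\dagger,u^i)+\sum_{j=2}^iD(s^\dagger,u^{j-1},u^j).$$
By Lemma 1(a), (5) and (10),
$$V\ge\tfrac12\sum_{i=1}^p\gamma_ir_i^2-2\sigma\sum_{j=2}^p\gamma_jr_{j-1}(r_{j-1}+r_j)\ge\big(\tfrac12-4\sigma\big)\sum_{i=1}^p\gamma_ir_i^2.$$

**Claim 2:** $V_+\le\big(1-(\tau/2)^p\big)V+G+\frac1{32}U$.

The definition of $D$ gives the identity
$$\begin{aligned}g(u_+^{j-1},u_+^j)-g(u^{j-1},u^j)={}&g(u^j,u_+^j)-g(u^{j-1},u_+^{j-1})\\&+D(u^{j-1},u_+^{j-1},u_+^j)-D(u^{j-1},u^j,u_+^j).\end{aligned}$$
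We have $\|u_+^j-u^j\|_E=b_je_j$. Both $\|u^{j-1}-u^j\|_E$ and $\|u_+^{j-1}-u_+^j\|_E$ are at most $e_{j-1}+e_j$. Summing over $j\le i$, and using (5) and Lemma 1(b), we obtain
$$S_{i,+}-S_i\le b_ig(u^i,y)+\sigma\sum_{j=1}^i(b_{j-1}e_{j-1}+b_je_j)(e_{j-1}+e_j).$$
By the Cauchy–Schwarz inequality, $\sum_{j=1}^p\tau^{-j}e_{j-1}e_j\le\tau^{-1/2}U$. Multiplying by $\gamma_i$, summing and using (10), we get
$$\begin{aligned}V_+-V&\le\sum_{i=1}^p\tau^{-i}g(u^i,y)+2\sigma\sum_{j=1}^p\big(\tau^{-(j-1)}e_{j-1}+\tau^{-j}e_j\big)(e_{j-1}+e_j)\\&\le\sum_{i=1}^p\tau^{-i}g(u^i,y)+8\sigma\tau^{-1/2}U.\end{aligned} \tag{11}$$

A second telescoping gives
$$S_i+g(u^i,y)=g(s^\dagger,y)+\sum_{j=1}^iD(u^{j-1},u^j,y)\le g(s^\dagger,y)+2\sigma U.$$
The right side is nonnegative, and $2^{-i}=(\tau/2)^p\gamma_i$. Therefore
$$\sum_{i=1}^p2^{-i}g(u^i,y)\le g(s^\dagger,y)+2\sigma U-(\tau/2)^pV.$$
Insert this in (11), using $\tau^{-i}=a_i+2^{-i}$. The total error is at most $10\sigma\tau^{-1/2}U\le U/32$, which proves the claim.

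**Claim 3:** $G+\frac1{32}U+\big(\frac\mu4+\frac La\big)\|z_+-s^\dagger\|^2\le\frac La\|z-s^\dagger\|^2$.

Steps 1 and 3 give
$$z_+-s^\dagger=\sum_{i=0}^pa_i(y-u^i),\qquad y-w=\frac{z_+-z}{a}.$$
Apply Lemma 1(c) to each $u^i$, multiply by $a_i$ and sum. Of the terms $\|u^i-w\|_E^2$ we keep only the one with $i=0$. This yields
$$\langle Bw,z_+-s^\dagger\rangle\ge G+\tfrac\mu4\|w-s^\dagger\|^2+\tfrac1{32}U-\tfrac La\|z_+-z\|^2.$$
The point $z_+$ minimizes $\langle Bw,v\rangle+\frac\mu4\|v-w\|^2+\frac La\|v-z\|^2$ over $v\in C$. By strong convexity of this function,
$$\begin{aligned}\langle Bw,z_+-s^\dagger\rangle\le{}&\tfrac\mu4\|w-s^\dagger\|^2+\tfrac La\|z-s^\dagger\|^2-\tfrac La\|z_+-z\|^2\\&-\big(\tfrac\mu4+\tfrac La\big)\|z_+-s^\dagger\|^2.\end{aligned}$$
Comparing the two inequalities proves the claim.

**Claim 4:** The stated estimates hold.

Put $\Psi=V+(\frac\mu4+\frac La)\|z-s^\dagger\|^2$. Since $a\ge\tau^{-p}$,
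$$\frac{L/a}{\mu/4+L/a}=1-\frac a{a+4\kappa}\le1-\delta.$$
Since $V\ge0$, Claims 2 and 3 give $\Psi_+\le(1-\delta)\Psi$. Claim 1 now yields the asserted convergence of all stored vectors. Hence $\rho\le\sqrt{1-\delta}\le1-\delta/2$.

If all starting vectors equal $s_0$, then initially $V\le2\gamma_1g(s^\dagger,s_0)$. We also have $\mu\|u^1-s^\dagger\|^2\le4\Psi/\gamma_1$, $\gamma_1\ge2$ and $a\ge2$. These facts give (8).

For the stated choice of $\tau$,
$$(2/\tau)^p\le4^p\sqrt\kappa,\qquad1+4\kappa\tau^p\le1+2\sqrt\kappa+4\kappa(320\sigma)^{2p}.$$
This proves (9). ∎

### 3.2. The lower bound

**Theorem 2.** *Let $p\ge0$, $q\ge1$ and $0<\sigma\le1$. There is $c>0$, depending only on $p$ and $q$, such that every $(p,q)$-method has the following properties on $\mathcal P(\mu,L,\sigma)$.*

*(i) $N\ge c\max\{\sqrt\kappa,\kappa\sigma^{2p}\}$.*

*(ii) Let $r_0\in(0,1]$. If $\Theta$ has at most $\nu$ roots, counted with multiplicity, in $|z-1|<r_0$, then $N\ge c'\kappa\sigma^{2\nu}$. Here $c'>0$ depends only on $p,q,r_0$.*

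*(iii) If all inertial coefficients are nonnegative, or if the method is an extrapolate-then-step method, then $N\ge c\kappa\sigma^2$.*

We first set up the proof. Below, $c$, $K$ and the constants in $O(\cdot)$ depend only on $p$ and $q$, unless stated otherwise. By scaling we take $L=1$. We may assume that $\kappa>2$ and that $\rho=1-\delta$ with $0<\delta\le1$, since otherwise there is nothing to prove.

Identify $\mathbb R^2$ with $\mathbb C$, and let
$$\Lambda=\{\lambda\in\mathbb C:\ \mu\le\operatorname{Re}\lambda\le1,\ |\operatorname{Im}\lambda|\le\sigma\operatorname{Re}\lambda\}.$$
For $\lambda=\lambda_1+\mathrm i\lambda_2\in\Lambda$, take $C=\mathbb R^2$ and
$$Bx=\lambda x,\qquad g(x,y)=\tfrac{\lambda_1}2(\|y\|^2-\|x\|^2)+\langle\mathrm i\lambda_2x,y\rangle,\qquad\|v\|_E^2=\lambda_1\|v\|^2.$$
Then
$$g(x,y)-\langle Bx,y-x\rangle=\tfrac12\|y-x\|_E^2,\qquad D(x,y,z)=\langle\mathrm i\lambda_2(y-x),z-y\rangle.$$
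So this problem belongs to $\mathcal P(\mu,1,\sigma)$, and its solution is $0$. It follows that $M(\lambda)$ has spectral radius at most $1-\delta$.

Put $n=p+1$, $d=nq$ and
$$\chi(s,\lambda)=\det\big((1+s)I-M(\lambda)\big)=\sum_{i=0}^n\sum_{j=0}^d\chi_{ij}s^i\lambda^j.$$
This real polynomial is monic of degree $n$ in $s$, and $\chi_{00}=0$. Moreover,
$$\lambda\in\Lambda,\ \chi(s,\lambda)=0\quad\Longrightarrow\quad\operatorname{Re}s<0\ \text{ and }\ \delta\le|s|\le2. \tag{12}$$

For $r>0$ define
$$J(r)=\max_i|\chi_{i0}|r^i,\qquad h(r)=\min_{j\ge1,\ \chi_{ij}\ne0}\Big(\frac{J(r)}{|\chi_{ij}|r^i}\Big)^{1/j}.$$
The minimum is over a nonempty set because $\chi(0,\mu)\ne0$. By definition,
$$|\chi_{ij}|r^ih(r)^j\le J(r)\quad\text{for all }i,j, \tag{13}$$
with equality for some pair with $j\ge1$. Thus $h(r)$ is the size of $\lambda$ at which the operator begins to affect the characteristic polynomial on the scale $|s|=r$. We shall show that $h$ must rise by a factor of order $\kappa$ between $r=\delta$ and $r=1$, and then limit how fast it can rise.

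**Lemma 2.** *We have $|\chi_{ij}|\le K$ for all $i,j$. Moreover, $h(1)\ge c$ and $h(\delta)\le K\mu$.*

*Proof.* By (12), the coefficients of $\chi(\cdot,\lambda)$ are at most $3^n$ in modulus for $\lambda\in[\frac12,1]$. They are polynomials in $\lambda$ of degree at most $d$, so $|\chi_{ij}|\le K$. Since $J(1)\ge1$, we get $h(1)\ge c$.

Let $t=\mu/h(\delta)$, and suppose $t\le1$, since otherwise the last assertion is clear. By (13), corresponding coefficients of
$$u\mapsto\chi(\delta u,\mu)/J(\delta)\qquad\text{and}\qquad u\mapsto\chi(\delta u,0)/J(\delta)$$
differ by at most $dt$. The second polynomial has constant term zero and a coefficient of modulus one. The first has no root in $|u|<1$, by (12). Hence each of its coefficients is at most $2^n$ times its constant term in modulus. It follows that $1-dt\le2^ndt$, so $t\ge c$. ∎

The function $\log h$ is continuous and piecewise affine in $\log r$. Its slopes belong to the finite set of numbers $(k-i)/j$ with $0\le i,k\le n$ and $1\le j\le d$.

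A *piece of type $(k,\alpha)$* is a nondegenerate interval contained in
$$\{r\in[\delta,1]:\ 2\mu\le h(r)\le1\}$$
on which $J(r)=|\chi_{k0}|r^k$ and $h(r)$ is a constant multiple of $r^\alpha$.

For fixed $k$, the set where $J(r)=|\chi_{k0}|r^k$ is an interval. On it, $\log h$ is a minimum of affine functions of $\log r$, and so is concave. Consequently *there is at most one maximal piece of each type*. The maximal pieces have disjoint interiors and cover the displayed set up to finitely many points.

Write a piece as $[r/R,rR]$. Its *length* is $2\log R$. Define
$$F(u,v)=\frac{\chi(ru,h(r)v)}{\chi_{k0}r^k}=\sum_{i,j}f_{ij}u^iv^j.$$
Applying (13) at the two endpoints gives
$$f_{k0}=1,\qquad|f_{ij}|\le R^{-|i+\alpha j-k|}. \tag{14}$$
Some pair $(i_0,j_0)$ attains the minimum defining $h$ throughout the piece. It satisfies
$$j_0\ge1,\qquad i_0+\alpha j_0=k,\qquad|f_{i_0j_0}|=1. \tag{15}$$

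Put $\omega=\sigma/(2d)$. If $v\in[\frac12,1]$ or $v=e^{\mathrm i\omega}$, then $h(r)v\in\Lambda$. By (12),
$$\text{all roots of }F(\cdot,v)\text{ have negative real part for these }v. \tag{16}$$

**Lemma 3.** *Let $[r/R,rR]$ be a piece of type $(k,\alpha)$.*

*(a) If $\alpha>1$ and $\alpha\ne2$, then $R\le K$.*

*(b) If $\alpha=2$, then $2\le k\le n$ and $R\le K/\sigma$.*

*(c) If $R\ge4$, then $\chi(\cdot,0)$ has exactly $k$ roots in $|s|<r$.*

*Proof.* (a) Write $\alpha=l/l'$ in lowest terms. Then $l\ge3$.

Suppose that no bound depending only on $p,q$ exists. Take a sequence of examples with $R\to\infty$. Passing to a subsequence, we may assume that $k,\alpha,i_0,j_0$ are fixed and that all the coefficients $f_{ij}$ converge. By (14), the polynomials $F(\cdot,1)$ converge to a polynomial whose exponents are all congruent to $k$ modulo $l$. By (14) and (15), both $u^k$ and $u^{i_0}$ occur in this limit, and $i_0<k$.

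The limit therefore has a nonzero root, and its set of roots is invariant under rotation through $2\pi/l$. Since $l\ge3$, one root has positive real part. By Hurwitz's theorem, this contradicts (16).

(b) The bounds on $k$ follow from (15). For the bound on $R$, we may assume that $R$ exceeds a large constant. Fix $v=e^{\mathrm i\omega}$ and put
$$\Phi(\zeta)=\sum_{j\ge0}f_{k-2j,j}\,\zeta^j,$$
where coefficients with indices out of range are zero. This real polynomial has $\Phi(0)=1$ and coefficients of modulus at most one. For real $t$ with $2\le|t|\le3$, (14) gives
$$F(t,v)=t^k\big(\Phi(v/t^2)+O(1/R)\big),\qquad\tfrac23\le|\Phi(v/t^2)|\le\tfrac43. \tag{17}$$

By (16), the function
$$Z(u)=\frac{\overline{F(-\bar u,v)}}{F(u,v)}$$
is holomorphic on $\operatorname{Re}u>0$ and satisfies $|Z|<1$ there. For $t\in[2,3]$, (17) yields
$$Z(t)=(-1)^k\,\frac{\overline{\Phi(v/t^2)}}{\Phi(v/t^2)}+O(1/R). \tag{18}$$
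In particular, $1-|Z(2)|^2=O(1/R)$. The Schwarz–Pick lemma on the half-plane gives
$$|Z(t)-Z(2)|\le\tfrac15\big|1-\overline{Z(2)}Z(t)\big|\le\tfrac15\big(1-|Z(2)|^2+|Z(t)-Z(2)|\big).$$
Thus $Z(t)-Z(2)=O(1/R)$ on $[2,3]$.

Let $\phi=\arg\Phi(v/4)$. By (17) and (18),
$$\operatorname{Im}\big(e^{-\mathrm i\phi}\Phi(xv)\big)=\sum_jf_{k-2j,j}\sin(j\omega-\phi)\,x^j=O(1/R),\qquad x\in[\tfrac19,\tfrac14].$$
This polynomial in $x$ has degree at most $d$, so each of its coefficients is $O(1/R)$. Taking $j=0$ and $j=j_0$, we find that $\sin\phi$ and $\sin(j_0\omega-\phi)$ are both $O(1/R)$. Hence $\sin(j_0\omega)=O(1/R)$. Since $\omega\le j_0\omega\le\frac12$, we conclude that $\sigma\le K/R$.

(c) On $|u|=1$, (14) gives $|F(u,0)-u^k|\le2/(R-1)<1$. Apply Rouché's theorem. ∎

*Proof of Theorem 2.* Truncate $h$ to the interval $[2\mu,1]$. By Lemma 2, the logarithm of the truncated function increases by at least $\log\kappa-K$ between $r=\delta$ and $r=1$. This increase is the sum of slope times length over the maximal pieces.

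There are at most $K$ maximal pieces, and their total length is at most $\log(1/\delta)$. By Lemma 3(a), those with $\alpha>1$ and $\alpha\ne2$ contribute at most $K$. If $\mathcal L$ is the total length of the maximal pieces of slope $2$, it follows that
$$\log\kappa\le\log(1/\delta)+\mathcal L+K. \tag{19}$$
Recall that $N=1/\delta$.

(i) Since $\mathcal L\le\log(1/\delta)$, (19) gives $N\ge c\sqrt\kappa$. By Lemma 3(b), there are at most $n-1=p$ maximal pieces of slope $2$, each of length at most $2\log(1/\sigma)+K$. Hence (19) also gives $N\ge c\kappa\sigma^{2p}$.

(ii) Remove $(r_0,1]$ from every piece. This removes length at most $\log(1/r_0)$. The remaining pieces with $R<4$ have total length at most $K$.

Since $\chi(s,0)=s\,\Theta(1+s)$, Lemma 3(c) shows that every other remaining piece has $k\le\nu+1$. At most $\nu$ of them have slope $2$. Therefore
$$\mathcal L\le2\nu\log(1/\sigma)+\log(1/r_0)+K,$$
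and (19) proves (ii).

(iii) The case $p=0$ follows from (i), so let $p\ge1$.

Suppose first that all $\theta_i\ge0$. If they all vanish, apply (ii) with $\nu=0$ and $r_0=1$. Otherwise, consider the disc $|z-1|<1/(p+1)$. On it, $|\arg z|<\pi/(2(p+1))$. The derivative of
$$z^{-p}\Theta(z)=1-\sum_i\theta_iz^{-i}$$
is $\sum_ii\theta_iz^{-i-1}$, which has positive real part there. Integration along segments shows that the function is injective on the disc. Thus $\Theta$ has at most one root there, and that root is simple. Apply (ii) with $\nu=1$.

Now suppose that the method has the form (7). Then $\chi(s,\lambda)=(1+s)^n-\varphi(\lambda)\Pi(s)$ for a polynomial $\Pi$ with $\Pi(0)=1$. The coefficients of $\Pi(s)=(1+s)^n-\chi(s,0)$ are bounded by Lemma 2. For every piece we therefore have
$$F(u,v)=F(u,0)+F(0,v)\,\Pi(ru).$$
In particular, $|f_{ij}|\le Kr^i$ for $j\ge1$. If $r$ is below a small constant, (15) forces $i_0=0$. The polynomial $F(0,\cdot)$ then has a coefficient of modulus one, so there is $v\in[\frac12,1]$ with $c\le|F(0,v)|\le d$. For this $v$,
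$$F(u,v)=u^k+F(0,v)+O(r+1/R)$$
coefficientwise.

If $k\ge3$, the polynomial $u^k+F(0,v)$ has a root with real part at least $\frac12|F(0,v)|^{1/k}$. By Rouché's theorem, this contradicts (16) when $r\le r_0$ and $R\ge R_0$, for suitable constants $r_0,R_0$ depending only on $p,q$.

After removing $(r_0,1]$, every piece of slope $2$ with $R\ge R_0$ thus has $k=2$. Hence $\mathcal L\le2\log(1/\sigma)+K$, and (19) completes the proof. ∎

**Remark 1.** Theorem 2(i) also covers parameters that are periodic in $m$. One period can be regarded as a single iteration of a method of higher degree, so the constant then depends on the period. We make no claim for arbitrary time-dependent parameters. Long step-size schedules already beat the order $\kappa$ for gradient descent on minimization problems [20].

### 3.3. The hierarchy

Let $N_{p,q}$ be the infimum of $N$ over all $(p,q)$-methods on $\mathcal P(\mu,L,\sigma)$. Theorems 1 and 2 give our main result.

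**Corollary 1.** *For $p,q\ge1$ and $0<\sigma\le1/500$,*
$$N_{p,q}\asymp\max\{\sqrt\kappa,\ \kappa\sigma^{2p}\},$$
*with constants depending only on $p$ and $q$.*

**Corollary 2.** *Fix $p,q\ge1$, put $\sigma=\kappa^{-1/(4p)}$, and let $\kappa\to\infty$.*

*(a) For $1\le j\le p$, we have $N_{j,q}\asymp\kappa^{1-j/(2p)}$. Also $N_{0,q}\ge c\kappa$.*

*(b) If a family of $(p,q)$-methods has $N=o(\kappa^{1/2+1/(2p)})$, then its inertial coefficients satisfy*
$$\theta_i\longrightarrow(-1)^{i-1}\binom pi\qquad(1\le i\le p).$$

*Proof.* Part (a) follows from Corollary 1 and Theorem 2(i).

For (b), suppose that along a subsequence some root of $\Theta$ stays a fixed distance from $1$. Theorem 2(ii), with $\nu=p-1$, gives $N\ge c'\kappa^{1/2+1/(2p)}$ along this subsequence, a contradiction. Thus $\Theta(z)\to(z-1)^p$ coefficientwise. ∎

The class contains all $L$-smooth, $\mu$-strongly convex minimization problems (Example 1 below). The order $\sqrt\kappa$ reached with $p$ terms therefore also matches the classical dimension-free lower bound for first-order methods with unlimited memory [10].

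**Corollary 3.** *Fix $0<\sigma\le1/500$ and put $\tau=(320\sigma)^2$. For fixed $p$ and $q$, every $(p,q)$-method has $N\ge c(p,q,\sigma)\,\kappa$. In contrast, for $\kappa>1$, Algorithm 1 with $p=\lceil\log\kappa/\log(2/\tau^2)\rceil$ has*
$$N\le\frac{20}\tau\,\kappa^{\beta},\qquad\beta=\frac{\log(2/\tau)}{\log(2/\tau^2)}<1.$$
*The exponent $\beta$ tends to $\frac12$ as $\sigma\to0$.*

*Proof.* The first statement is Theorem 2(i). The choice of $p$ gives $\kappa\tau^p\le(2/\tau)^p\le(2/\tau)\kappa^\beta$. Theorem 1 then gives $N\le2/\delta\le10(2/\tau)^p\le(20/\tau)\kappa^\beta$. ∎

## 4. Application to Variational Inequality Problem

The VIP for an operator $B$ is to find $s^\dagger\in C$ with $\langle Bs^\dagger,v-s^\dagger\rangle\ge0$ for all $v\in C$.

**Corollary 4.** *Let $B$ be continuously differentiable on an open set containing $C$, and suppose that the VIP has a solution. Assume that, for some norm $\|\cdot\|_E$ and all $x\in C$ and $v,w\in H$,*
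$$\mu\|v\|^2\le\|v\|_E^2\le\langle B'(x)v,v\rangle\le L\|v\|^2,$$
$$|\langle B'(x)v,w\rangle-\langle B'(x)w,v\rangle|\le2\sigma\|v\|_E\|w\|_E,$$
*where $0<\sigma\le1/500$. Then Algorithm 1 converges to the solution with the estimates of Theorem 1. The lower bounds of Theorem 2 hold on this class of VIPs as well.*

*Proof.* Define
$$g(x,y)=\int_0^1\langle B(x+t(y-x)),y-x\rangle\,dt.$$
The bounds on $\langle B'(x)v,v\rangle$ give (4), so a solution of the VIP solves (1). The quantity $D(x,y,z)$ is the circulation of $B$ around the triangle with vertices $x,y,z$. Green's theorem in the plane of this triangle gives (5). Thus Theorem 1 applies.

The planar operators used to prove Theorem 2 satisfy the present assumptions, so the lower bounds also apply. ∎

For an affine operator with linear part $S+A$, where $S$ is self-adjoint and $A$ is skew-adjoint, the assumptions hold if
$$\mu I\preceq S\preceq LI,\qquad\|S^{-1/2}AS^{-1/2}\|\le\sigma.$$
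The norm of $A$ can then be as large as $\sigma L$, which may be far larger than $\mu$.

## 5. Examples

**Example 1.** Let $g(x,y)=f(y)-f(x)$, where $f$ is $L$-smooth and $\mu$-strongly convex. This includes the least-squares image restoration model of [1] with a Tikhonov term added. Here $D=0$, and Definition 1 holds with $\|\cdot\|_E=\sqrt\mu\,\|\cdot\|$ and $\sigma=0$. One inertial term already gives the optimal order on this class.

**Example 2.** Consider the Nash–Cournot bifunction
$$g(x,y)=\langle Px+Qy+r,y-x\rangle$$
on a closed convex subset of $\mathbb R^n$, with $Q$ symmetric and positive definite. Put $Bx=(P+Q)x+r$ and $\|v\|_E^2=2\langle Qv,v\rangle$. Then
$$g(x,y)-\langle Bx,y-x\rangle=\tfrac12\|y-x\|_E^2,\qquad D(x,y,z)=\langle(P-Q)(y-x),z-y\rangle.$$
A solvable problem of this form therefore satisfies Definition 1 with
$$\mu=2\lambda_{\min}(Q),\qquad L=2\lambda_{\max}(Q),\qquad\sigma=\tfrac12\|Q^{-1/2}(P-Q)Q^{-1/2}\|.$$
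So $\sigma$ is the relative version of the usual Lipschitz-type constant $\frac12\|P-Q\|$.

**Example 3.** Take $\sigma=\kappa^{-1/8}$ with $\kappa$ large. The results above give the following comparison. The numbers of inertial terms and of evaluations per iteration are fixed.

| Constant-parameter methods | Worst-case complexity on $\mathcal P(\mu,L,\sigma)$ |
|---|---|
| No inertia | $\Omega(\kappa)$ |
| Best method with one inertial term | $\Theta(\kappa^{3/4})$ |
| Any number of nonnegative inertial terms | $\Omega(\kappa^{3/4})$ |
| Extrapolate-then-step, any number of terms and any signs | $\Omega(\kappa^{3/4})$ |
| Algorithm 1 with two inertial terms | $\Theta(\kappa^{1/2})$ |

By Corollary 2(b), every two-step family of complexity $o(\kappa^{3/4})$ has $(\theta_1,\theta_2)\to(2,-1)$. This is the sign pattern in (3).

## 6. Conclusion

On $\mathcal P(\mu,L,\sigma)$ with $0<\sigma\le1/500$, the best constant-parameter first-order method with $p\ge1$ inertial terms has complexity of order $\max\{\sqrt\kappa,\kappa\sigma^{2p}\}$. A second, negative inertial term can therefore improve the complexity by a power of $\kappa$, and for each further term there is a regime where it does so again. The improvement requires past operator values as well as past iterates. In the architecture (7), the best possible gain remains at most of order $\sigma^{-2}$, whatever the fixed number of terms.

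The upper bound does not cover general pseudomonotone bifunctions or an additional fixed point constraint, and its numerical constants have not been optimized. The value of each inertial term under arbitrary time-dependent parameters remains open.
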